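# On the largest gain over spectral coarse spaces at a given eigenvector conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ciaramella and Vanzan showed that non-orthogonal eigenvectors can allow a Galerkin coarse space to beat the spectral coarse space of the same dimension. We determine how large this gain can be. We assume that the preconditioner is symmetric positive definite, that the preconditioned $n\times n$ matrix has eigenvalues in $(0,1]$ obeying Weyl's law in dimension $d\ge2$, and that its eigenvector matrix has condition number at most $\kappa$. For coarse dimensions $1\ll m\ll n$, we maximize, over all such matrices and all coarse spaces, the factor by which the gap $1-\rho$ of the two-level method exceeds that of the spectral choice. This factor is $1+\Theta((\kappa-1)^{d/(d+1)})$ as $\kappa\to1$ and $(1+o(1))(K_d\ln\kappa)^{2/d}$ as $\kappa\to\infty$. The constant $K_d$ is explicit, and $K_2\approx6.12$. Thus, for large $\kappa$, one coarse vector can do the work of about $K_d\ln\kappa$ eigenvectors and no more. A logarithmic upper bound holds for every $m$, and it fails for $d=1$.

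## 1 Introduction

This paper measures how much faster a two-level method can become when its spectral coarse space is replaced by the best coarse space of the same dimension. For a system $A\mathbf u=\mathbf f$ with $A\in\mathbb R^{n\times n}$, the method reads
$$
\begin{aligned}
\mathbf u^{k+1/2}&=\mathbf u^k+M^{-1}(\mathbf f-A\mathbf u^k),\\
\mathbf u^{k+1}&=\mathbf u^{k+1/2}+P(P^\top AP)^{-1}P^\top(\mathbf f-A\mathbf u^{k+1/2}).
\end{aligned}
$$
Here $M$ is the preconditioner, the columns of $P\in\mathbb R^{n\times m}$ span the coarse space, and $P^\top AP$ is required to be invertible. With $G=I-M^{-1}A$, the iteration matrix is
$$
T=[I-P(P^\top AP)^{-1}P^\top A]\,G .
$$

Let $(\lambda_j,\mathbf v_j)$ be the eigenpairs of $G$, ordered by decreasing modulus. The *spectral coarse space* $\mathrm{span}\{\mathbf v_1,\dots,\mathbf v_m\}$ gives $\rho(T)=|\lambda_{m+1}|$. Ciaramella and Vanzan [3] proved that this need not be the smallest possible value. They take $m=1$ and assume that $A$ and $G$ share their eigenvectors. When the leading eigenvalues of $G$ are positive and distinct, and the corresponding eigenvalues of $A$ are positive, some vector $\mathbf v_1+\varepsilon\mathbf v_2$ improves on $\mathbf v_1$ exactly when $\mathbf v_1^\top\mathbf v_2\neq0$. For $m>1$ they found improvements numerically. Their theorem leads to a quantitative question: **if the eigenvectors have condition number at most $\kappa$, by how much can a coarse space of dimension $m$ improve on the spectral one?**

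We assume that $M$ is symmetric positive definite. Replacing $A$ by $M^{-1/2}AM^{-1/2}$ and $P$ by $M^{1/2}P$ changes $T$ by a similarity, so we take $M=I$. We then suppose that
$$
A=VDV^{-1},\qquad D=\mathrm{diag}(a_1,\dots,a_n),\qquad \|V\|_2\|V^{-1}\|_2\le\kappa, \tag{1}
$$
with $V$ real and $0<a_1\le\dots\le a_n\le1$. Thus $\lambda_j=1-a_j$. We consider a family of such spectra, with $n\to\infty$, that obeys Weyl's law in dimension $d$. This means that, for some constants $c_0,c_1>0$,
$$
a_j\ge c_1(j/n)^{2/d}\ \text{ for all } j,\qquad
\frac{a_j}{(j/n)^{2/d}}\to c_0\ \text{ as } j\to\infty,\ j/n\to0 . \tag{2}
$$
The damped Jacobi method for the model problem of [3] is an example with $d=2$.

For a given spectrum, let $\rho_*(m,\kappa)$ be the infimum of $\rho(T)$ over all $V$ in (1) and all $P$. We define the *gain*
$$
\Gamma(m,\kappa)=\frac{1-\rho_*(m,\kappa)}{a_{m+1}} .
$$
The denominator is the gap $1-\rho(T)$ of the spectral coarse space. When both gaps are small, $\Gamma$ is to leading order the ratio of the asymptotic convergence rates. We fix any sequence $m=m(n)$ with $m\to\infty$ and $m/n\to0$, and write $\Gamma^-(\kappa)$ and $\Gamma^+(\kappa)$ for the lower and upper limits of $\Gamma(m,\kappa)$ along it.

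The case $\kappa=1$ is understood. Xu and Zikatanov [12] showed that the spectral coarse space minimizes $\|T\|_A$. García Ramos and Nabben [5, Theorem 2.2] showed that it also minimizes $\rho(T)$ in our setting, that is, $\Gamma(m,1)=1$. For nonsymmetric matrices, transfer operators that minimize suitable norms of $T$ are given in [8, 10]. Such results do not bound $\rho(T)$ from below, and we know of no earlier estimate of $\Gamma$ for $\kappa>1$ that is uniform in $n$.

The question can also be read as one about Ritz values of non-Hermitian matrices, for which Cauchy interlacing fails; see [2]. The closest result in operator theory is due to Baranov and Yakubovich [1]. They use partial fractions to characterize the real spectra that a rank-one perturbation can remove entirely, and they note that $\{1,2,3,\dots\}$ is not among them. Our question is a quantitative relative of theirs, with arbitrary rank and a bound on the conditioning.

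Under (1) and (2) with $d\ge2$, we prove that
$$
\Gamma^\pm(\kappa)=1+\Theta\big((\kappa-1)^{d/(d+1)}\big)\quad(\kappa\to1),\qquad
\Gamma^\pm(\kappa)\sim(K_d\ln\kappa)^{2/d}\quad(\kappa\to\infty).
$$
The upper bounds hold for every matrix in (1) and every coarse space. The matching examples have the prescribed spectrum, but their eigenvectors are constructed for the purpose. Section 2 reduces the problem to one about rational functions. The two limits are treated in Sections 3 and 4. In Section 5 we return to the model problem of [3], include the undamped Jacobi method, and show that the logarithmic bound fails for $d=1$.

## 2 A rational-function approach

The matrix $T$ depends only on the range of $P$. We therefore take $P$ with orthonormal columns and complete it to an orthogonal matrix $[P\ Z]$. The first assertion of the following lemma is known [4]; we include its short proof.

**Lemma 1 (Characterization of the spectrum of $T$).** *The matrix $Z^\top A^{-1}Z$ is invertible. If $\mu_1,\dots,\mu_{n-m}$ are the eigenvalues of its inverse, then the eigenvalues of $T$ are $0$ and the numbers $1-\mu_i$. In particular, $\operatorname{Re}\mu_i\ge1-\rho(T)$. Moreover,*
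$$
E(\zeta):=\det\big(P^\top(I-\zeta A^{-1})^{-1}P\big)=\frac{\prod_i(1-\zeta/\mu_i)}{\prod_j(1-\zeta/a_j)}, \tag{3}
$$
*and for nonreal $\zeta$,*
$$
|E(\zeta)|\le\big(\kappa|\zeta|/|\operatorname{Im}\zeta|\big)^m . \tag{4}
$$

*Proof.* Put $\widetilde Z=Z-P(P^\top AP)^{-1}P^\top AZ$. Then $S=Z^\top A\widetilde Z$ is the Schur complement of $P^\top AP$, so $S^{-1}=Z^\top A^{-1}Z$. Since $T=\widetilde ZZ^\top G$, its nonzero eigenvalues are those of $Z^\top G\widetilde Z=I-S$.

Formula (3) is Jacobi's complementary minor identity for $I-\zeta A^{-1}$ in the basis $[P\ Z]$. Finally,
$$|1-\zeta/a_j|=|\zeta|\,|\zeta^{-1}-a_j^{-1}|\ge|\operatorname{Im}\zeta|/|\zeta| .$$
Hence $\|(I-\zeta A^{-1})^{-1}\|_2\le\kappa|\zeta|/|\operatorname{Im}\zeta|$, which gives (4). ∎

Conversely, one coarse vector can place the $\mu_i$ at prescribed positions, at a price in $\kappa$ given by the residues of (3).

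**Lemma 2 (One coarse vector).** *Let $\alpha_1,\dots,\alpha_k>0$ be distinct, let $\mu_1,\dots,\mu_{k-1}>0$, and set*
$$
w_j=\frac{\prod_{i=1}^{k-1}(1-\alpha_j/\mu_i)}{\prod_{i\ne j}(1-\alpha_j/\alpha_i)} . \tag{5}
$$
*Assume that*
$$
\sum_{j=1}^k|w_j|\le\tfrac12(\kappa+\kappa^{-1}). \tag{6}
$$
*Then there are a symmetric matrix $V$ with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$ and a unit vector $\mathbf p$ such that, for $A=V\mathrm{diag}(\alpha_j)V^{-1}$ and $P=\mathbf p$, the eigenvalues of $T$ are $0,1-\mu_1,\dots,1-\mu_{k-1}$.*

*Proof.* By partial fractions,
$$
\frac{\prod_i(1-\zeta/\mu_i)}{\prod_j(1-\zeta/\alpha_j)}=\sum_j\frac{w_j}{1-\zeta/\alpha_j}. \tag{7}
$$
Taking $\zeta=0$ gives $\sum w_j=1$. Comparing the two sides as $\zeta\to\infty$ gives $\sum w_j\alpha_j\neq0$.

Let $\mathbf x^\pm$ have entries $\sqrt{\max(\pm w_j,0)}$. These vectors are orthogonal and $\|\mathbf x^+\|_2^2-\|\mathbf x^-\|_2^2=1$. If $\mathbf x^-=0$, take $V=I$ and $\mathbf p=\mathbf x^+$. Otherwise, write $\mathbf x^+=\cosh\theta\,\mathbf p$ and $\mathbf x^-=\sinh\theta\,\mathbf q$ with orthonormal $\mathbf p,\mathbf q$ and $\theta>0$. Let $V$ act as
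$$\begin{bmatrix}\cosh\theta&-\sinh\theta\\-\sinh\theta&\cosh\theta\end{bmatrix}$$
in the basis $\mathbf p,\mathbf q$, and as the identity on their orthogonal complement. Its extreme eigenvalues are $e^{\pm\theta}$. Since $\cosh2\theta=\sum|w_j|$, condition (6) gives $e^{2\theta}\le\kappa$.

In both cases, $V^{-1}\mathbf p=\mathbf x^++\mathbf x^-$ and $V^\top\mathbf p=\mathbf x^+-\mathbf x^-$. Therefore $\mathbf p^\top A\mathbf p=\sum w_j\alpha_j\ne0$, and $\mathbf p^\top(I-\zeta A^{-1})^{-1}\mathbf p$ equals (7). The claim follows from Lemma 1. ∎

We call the $\alpha_j$ *nodes* and the $\mu_i$ *zeros*. The weights (5) do not change when all nodes and zeros are scaled by a common factor.

All our examples are assembled in the same way. We choose $m$ disjoint groups of eigenvalues as nodes, apply Lemma 2 to each group, and take the direct sum, with $V=I$ on the unused eigenvalues. The resulting matrix satisfies (1). The spectrum of $T$ consists of $0$, the prescribed numbers $1-\mu_i$, and the numbers $1-a_j$ for unused $j$. A group with a single node puts the corresponding eigenvector into the coarse space.

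## 3 Nearly orthogonal eigenvectors

We compare a nonsymmetric matrix with its symmetric part through the Schur form, an idea used by Kahan [7]. Let $\mathcal T X$ denote the strictly upper triangular part of a complex square matrix $X$, and let $\|\cdot\|_{S_p}$ be the Schatten norm. We need Matsaev's theorem [6, Chapter III]: for $1<p<\infty$ there is a constant $C_p$, independent of the size of $X$, such that
$$
\|\mathcal TX\|_{S_p}\le C_p\|X\|_{S_p}. \tag{8}
$$

**Theorem 1 (Gain for $\kappa$ close to one).** *Assume (1) and (2) with $d\ge2$, and put $\tau=\frac12(\kappa^{1/2}-\kappa^{-1/2})$. There are constants $C,c_2,c_3>0$ and $\kappa_1>1$, depending only on $d,c_0,c_1$, with the following properties.*

*(A) For every coarse space of dimension $m$ with $\rho(T)<1$, and every $1\le j\le n-m$,*
$$
(1-\rho(T))^{-1/2}\ge a_{m+j}^{-1/2}-C\tau\,(n/j)^{1/d}.
$$

*(B) For $1<\kappa\le\kappa_1$,*
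$$
1+c_2(\kappa-1)^{d/(d+1)}\le\Gamma^-(\kappa)\le\Gamma^+(\kappa)\le1+c_3(\kappa-1)^{d/(d+1)} .
$$

*Proof.* The constant $C$ may change from line to line.

Point (A). By the polar decomposition, an orthogonal change of basis and a scaling, we may assume that $V$ is symmetric with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$. Define
$$
X=D^{-1/2}V^{-1}Z,\qquad Y=D^{-1/2}VZ,\qquad B=\begin{bmatrix}0&Y^\top\\X&0\end{bmatrix}.
$$
We have $Y^\top X=Z^\top A^{-1}Z$ and $B^2=\mathrm{diag}(Y^\top X,XY^\top)$. Thus Lemma 1 gives $\rho(B)\le(1-\rho(T))^{-1/2}$. Let $B_\pm=\frac12(B\pm B^\top)$.

The $j$th largest eigenvalue of $B_+$ is the $j$th singular value of $D^{-1/2}WZ$, where $W=\frac12(V+V^{-1})\succeq I$. The vectors $\mathbf z$ for which the last $n-m-j$ entries of $WZ\mathbf z$ vanish form a space of dimension at least $j$. On this space, $\|D^{-1/2}WZ\mathbf z\|_2\ge a_{m+j}^{-1/2}\|\mathbf z\|_2$. Hence the $j$ largest eigenvalues of $B_+$ are all at least $a_{m+j}^{-1/2}$.

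The nonzero singular values of $B_-$ are those of $\frac12D^{-1/2}(V^{-1}-V)Z$, each taken twice. By (2), the $i$th singular value of $B_-$ is at most $C\tau(n/i)^{1/d}$. Split its singular value decomposition as $B_-=B_1+B_2$, where $B_1$ contains the $j$ largest singular values. With $p_1=3/2<d<p_2=2d$, summation gives
$$
\|B_l\|_{S_{p_l}}\le C\tau\,(n/j)^{1/d}j^{1/p_l},\qquad l=1,2. \tag{9}
$$

Now pass to a unitary basis in which $B$ is upper triangular, with diagonal part $\Delta$. In this basis $\mathcal TB_+=\mathcal TB_-$, and so
$$
B_+=\operatorname{Re}\Delta+\sum_{l=1}^2\big(\mathcal TB_l+(\mathcal TB_l)^*\big).
$$
The mean of the $j$ largest eigenvalues is subadditive on Hermitian matrices, by Ky Fan's inequality. It is at most $j^{-1/p}\|\cdot\|_{S_p}$, by Hölder's inequality. Therefore (8) and (9) give $a_{m+j}^{-1/2}\le\rho(B)+C\tau(n/j)^{1/d}$, which proves (A).

Point (B), upper bound. Take $j=\lceil\delta m\rceil$ in (A), multiply by $a_{m+1}^{1/2}$ and use (2). This gives
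$$
\Gamma^+(\kappa)^{-1/2}\ge(1+\delta)^{-1/d}-C\tau\delta^{-1/d}.
$$
For $\delta=\tau^{d/(d+1)}$ the right-hand side is at least $1-C\delta$. Since $\tau\sim(\kappa-1)/2$ as $\kappa\to1$, the upper bound follows.

Point (B), lower bound. Fix $0<\delta\le1/2$, and put $k=\lfloor\delta m\rfloor$ and $b=a_{m+k+1}$. Use the single nodes $a_{k+1},\dots,a_m$ and the $k$ groups
$$
(\alpha_1,\alpha_2,\alpha_3)=(a_r,a_{m+r},a_{2m+r}),\qquad \mu_1=\mu_2=b,\qquad r=1,\dots,k .
$$
By (2) and monotonicity, uniformly in $r$,
$$
\frac{\alpha_1}{\alpha_2}\le\delta^{2/d}+o(1),\qquad
\frac{\alpha_2}{\alpha_3}\le(3/4)^{2/d}+o(1),\qquad
0\le1-\frac{\alpha_2}{b}\le\delta+o(1).
$$
In particular, the nodes are distinct for large $n$. The numerators in (5) are squares, so $w_1,w_3\ge0\ge w_2$. Consequently $\sum|w_j|=1+2|w_2|$, where, for large $n$,
$$
|w_2|=\frac{(1-\alpha_2/b)^2}{(\alpha_2/\alpha_1-1)(1-\alpha_2/\alpha_3)}\le C\delta^{2+2/d}.
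$$
Choose $\delta$ to be a small constant multiple of $\tau^{d/(d+1)}$, so that $|w_2|\le\tau^2/2$. The right-hand side of (6) equals $1+2\tau^2$, so (6) holds. All zeros and all unused eigenvalues lie in $[b,1]$. Hence $\rho(T)=1-b$ and $\Gamma^-(\kappa)\ge(1+\delta)^{2/d}$, which proves the lower bound. ∎

Theorem 1 says that the optimality of spectral coarse spaces is stable under a loss of orthogonality, although the dependence on $\kappa$ is only Hölder continuous. For $d=2$ the exponent is $2/3$. It is attained by coarse vectors that combine three eigenvectors and give $T$ a double eigenvalue in each group.

## 4 Ill-conditioned eigenvectors

For large $\kappa$ we use long groups, and $\ln|E|$ becomes a logarithmic potential. Balayage and the discretization of measures are standard tools for such problems [11], and potential theory was applied to Ritz values of Hermitian matrices in [9]. We solve the extremal problem that arises here together with its dual.

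Put $\sigma=d/2\ge1$, and let $\nu$ be the measure on $[0,\infty)$ with $\nu([0,x])=x^\sigma$. Define
$$
J=2\sigma\int_0^1(1-s^2)^{\sigma-1}ds,\qquad f(s)=\frac{2\sigma}{J}(1-s^2)^{\sigma-1},
$$
$$
\psi(r)=r\ln\Big|\frac{1+r}{1-r}\Big|,\qquad H(z)=\int_0^1\psi(s/z)f(s)\,ds .
$$
The function $\psi$ is an increasing bijection from $[0,1)$ to $[0,\infty)$. Denote its inverse by $\varphi$ and set
$$
y=\max_{0<z\le1}z\,\varphi(H(z)),\qquad t=1-y^2,\qquad F_0=J\big(\psi(y)-H(1)\big),\qquad K_d=\frac{t^\sigma}{F_0}. \tag{10}
$$
For $d=2$ one has $J=2$ and $H(z)=1+z^{-1}(1-z^2)\operatorname{artanh}z$. Numerical evaluation gives $y\approx0.6599$ and
$$
K_2=\frac{1-y^2}{4y\operatorname{artanh}y-2}\approx6.12 .
$$
These decimal values are not used in the proofs.

**Lemma 3 (Two extremal measures).** *The maximum in (10) is attained, $0<y<1$, and $F_0>0$. Moreover, the following hold.*

*(A) There is a probability measure $\beta$, consisting of an atom at a point $x_0\in(0,t)$ and a density on $(1,\infty)$ that is $O(\xi^{-3/2})$ on $[2,\infty)$, such that $U(\zeta)=\int\ln|1-\xi/\zeta|\,d\beta(\xi)$ satisfies*
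$$
U=0\ \text{ on }[1,\infty),\qquad U(\zeta)\ge0\ \text{ for }\operatorname{Re}\zeta\ge t,\qquad \int U\,d\nu=-F_0 .
$$

*(B) There is a positive measure $\mu$ on $[t,\infty)$ such that $\chi=\mu-\nu$ has total mass zero, has a density $O(\xi^{-3/2})$ on $[2,\infty)$, and satisfies*
$$
\int\ln|1-x/\xi|\,d\chi(\xi)\le F_0\qquad\text{for all }x\ge0 .
$$

*Proof.* For $x\in[0,1)$ and $\zeta\in\mathbb C$, write $s=\sqrt{1-x}$ and $z=\sqrt{1-\zeta}$, with $\operatorname{Re}z\ge0$. The Green function of $\mathbb C\setminus[1,\infty)$ is
$$g(x,\zeta)=\ln\Big|\frac{z+s}{z-s}\Big| .$$
It vanishes for $\zeta\ge1$ and is symmetric on $[0,1)^2$. Let $\beta_x$ be the probability measure on $[1,\infty)$ that has density $\frac2\pi\frac{s}{s^2+u^2}$ in the variable $u=\sqrt{\xi-1}$. Since $\xi-\zeta=u^2+z^2$, Poisson's formula for the half-plane gives
$$
\int\ln|\zeta-\xi|\,d\beta_x(\xi)=2\ln|z+s|=\ln|\zeta-x|+g(x,\zeta). \tag{11}
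$$

We first check the claims about (10). For $R>0$,
$$
\int_0^R\psi(r)\,dr=R+\frac{R^2-1}{2}\ln\Big|\frac{1+R}{1-R}\Big|\le2R ,
$$
where for $R>1$ we used $\operatorname{artanh}r\le r/(1-r^2)$ with $r=1/R$. The probability density $f$ is nonincreasing, so it is a mixture of uniform densities on intervals starting at $0$. Hence $0<H\le2$. The function $z\varphi(H(z))$ is continuous on $(0,1]$ and lies in $(0,z)$. Its maximum is therefore attained at some $z_0$, with $0<y<z_0\le1$. Put $x_0=1-z_0^2$ and
$$
F(\zeta)=Jy\,g(t,\zeta)-\int_0^1g(x,\zeta)\,d\nu(x).
$$
On $[0,1]$, the measure $\nu$ equals $Jsf(s)\,ds$ in the variable $s$. Thus
$$
F(1-z^2)=Jz\big(\psi(y/z)-H(z)\big),\qquad0<z\le1 .
$$
For $z>y$ this is nonnegative by the definition of $y$. For $z\le y$ it is nonnegative because $\psi\ge2$ on $[1,\infty)$. So $F\ge0$ on $[0,\infty)$, $F(x_0)=0$ and $F(0)=F_0$.

The function $F$ is harmonic off $[0,\infty)$, tends to zero at infinity, and is continuous except at $t$, where it tends to $+\infty$. By the minimum principle it is positive off $[0,\infty)$. Harnack's inequality in the half-plane variable $\sqrt{-\zeta}$ gives $F(-r)\ge\sqrt r\,F(-1)$ for $0<r<1$. On the other hand, $\nu$ has a bounded density on $[0,1]$, so $F(-r)=F_0+O(r\ln(1/r))$ as $r\to0$. It follows that $F_0>0$, and hence that $x_0>0$.

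Point (A). Define
$$
q=\frac{g(0,t)}{g(x_0,t)}=\frac{\operatorname{artanh}y}{\operatorname{artanh}(y/z_0)},\qquad
\beta=q\delta_{x_0}+\beta_0-q\beta_{x_0}.
$$
Convexity of $\operatorname{artanh}$ gives $q\le z_0$. Hence $(1+u^2)^{-1}\ge qz_0(z_0^2+u^2)^{-1}$, and $\beta$ is a probability measure. By (11),
$$U=g(0,\cdot)-q\,g(x_0,\cdot).$$
This vanishes on $[1,\infty)$ and at $t$. The quotient $\operatorname{artanh}(z/z_0)/\operatorname{artanh}z$ increases on $(0,z_0)$, because the quotients of the corresponding nonzero Taylor coefficients increase. Thus $U\ge0$ on $[t,1]$.

If $a=\operatorname{Re}\zeta\ge t$ and $\theta=a^2/|\zeta|^2$, then for real $\xi$,
$$
|1-\xi/\zeta|^2=\theta(1-\xi/a)^2+(1-\theta)\ge|1-\xi/a|^{2\theta}.
$$
Therefore $U(\zeta)\ge\theta U(a)\ge0$. Finally, the symmetry of $g$ gives
$$
\int U\,d\nu=Jy\,U(t)-F(0)+qF(x_0)=-F_0 .
$$

Point (B). Define
$$
\chi=Jy(\delta_t-\beta_t)-\int_0^1(\delta_x-\beta_x)\,d\nu(x),\qquad\mu=\nu+\chi .
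$$
The mass and the decay of $\chi$ are as stated. By (11),
$$\int\ln|1-x/\xi|\,d\chi(\xi)=F(0)-F(x)\le F_0\qquad (x\ge0).$$
On $[0,1)$ we have $\mu=Jy\delta_t$. On $[1,\infty)$, the density of $\mu$ in the variable $u$ is
$$
2\sigma u(1+u^2)^{\sigma-1}+\frac{2J}{\pi}\Big[\frac{u^2}{y^2+u^2}-\int_0^1\frac{u^2f(s)}{s^2+u^2}\,ds\Big].
$$
Since $f\le2\sigma/J$, the integral is at most $\pi\sigma u/J$. The density is therefore positive. ∎

The measure $\beta$ will give a lower bound on $\rho(T)$, and $\mu$ tells us where to put the zeros. The two estimates match because the same number $F_0$ occurs in both parts of the lemma.

**Theorem 2 (Gain for large $\kappa$).** *Assume (1) and (2) with $d\ge2$, and let $K_d$ be given by (10).*

*(A) For each $\varepsilon>0$ there are $\kappa_0>1$ and $\delta>0$ such that*
$$
1-\rho_*(m,\kappa)\le(1+\varepsilon)\,c_0\Big(\frac{K_d\,m\ln\kappa}{n}\Big)^{2/d} \tag{12}
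$$
*whenever $m\ge1$, $\kappa\ge\kappa_0$ and $m\ln\kappa\le\delta n$.*

*(B) There is a constant $C$ such that $\Gamma(m,\kappa)\le C(\ln2\kappa)^{2/d}$ for all $1\le m<n$ and $\kappa\ge1$.*

*(C) As $\kappa\to\infty$, both $\Gamma^-(\kappa)$ and $\Gamma^+(\kappa)$ equal $(1+o(1))(K_d\ln\kappa)^{2/d}$.*

*(D) If $a_j=c_0(j/n)^{2/d}$ for all $j$, then (A) also holds with the inequality in (12) reversed and $1+\varepsilon$ replaced by $1-\varepsilon$. In this case $K_d$ is sharp for every $m$, including $m=1$.*

*Proof.* Point (A). Let $N>0$ be a parameter, and put $b=c_0(N/n)^{1/\sigma}$ and $x_j=a_j/b$. Suppose that some $V$ and $P$ give $1-\rho(T)\ge tb$. We shall bound $N$.

Estimate (4) degenerates on the real axis, so we average it over small circles. For $0<\eta<x_0$, put $r(\xi)=\eta(1+\xi)^{-\sigma-1}$ and
$$
U_\eta(\zeta)=\int\ln\frac{\max\{|\zeta-\xi|,r(\xi)\}}{|\zeta|}\,d\beta(\xi).
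$$
This function is continuous away from $0$ and decreases to $U$ as $\eta\downarrow0$.

Let $\xi$ lie in the support of $\beta$. On the circle $|\zeta-\xi|=r(\xi)$, the means of $\ln|\zeta|$ and $\ln|\operatorname{Im}\zeta|$ are $\ln\xi$ and $\ln(r(\xi)/2)$. Average $\ln|E(b\zeta)|$ over this circle and integrate with respect to $\beta$. By (3), (4) and Jensen's formula,
$$
\sum_iU_\eta(\mu_i/b)-\sum_jU_\eta(x_j)\le m(\ln\kappa+C_\eta),\qquad
C_\eta=\int\ln\frac{2\xi}{r(\xi)}\,d\beta(\xi)<\infty .
$$
Since $\operatorname{Re}\mu_i/b\ge t$, the first sum is nonnegative by Lemma 3(A). Hence
$$
-\sum_jU_\eta(x_j)\le m(\ln\kappa+C_\eta). \tag{13}
$$

To pass to the limit, we use the following bound, which is uniform in $\eta$:
$$
U_\eta(x)\le\Phi(x):=C\min\{x^{-1/2},x^{-\sigma-1}\},\qquad x>0 .
$$
For $x\le3$ it follows from $U_\eta(x)\le C-\ln x$. For $x>3$ we have $U(x)=0$, so $U_\eta(x)=\int\ln^+(r(\xi)/|x-\xi|)\,d\beta(\xi)$. Only points with $|\xi-x|<1$ contribute to this integral. At those points $\beta$ has a bounded density and $r(\xi)\le x^{-\sigma-1}$, which gives the bound.

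Now write
$$\frac1N\sum_jU_\eta(x_j)=\int_0^{n/N}U_\eta(x_{\lceil Nu\rceil})\,du .$$
By (2), we have $x_{\lceil Nu\rceil}\ge(c_1/c_0)u^{1/\sigma}$, and $x_{\lceil Nu\rceil}\to u^{1/\sigma}$ as $N\to\infty$ and $N/n\to0$. The majorant $\Phi((c_1/c_0)u^{1/\sigma})$ is integrable. Thus the reverse Fatou lemma gives
$$
\limsup\frac1N\sum_jU_\eta(x_j)\le\int U_\eta\,d\nu .
$$
The right-hand side tends to $-F_0$ as $\eta\downarrow0$, by monotone convergence.

Fix $\eta$ small enough in terms of $\varepsilon$. Then (13) implies
$$NF_0\le(1+\varepsilon/2)\,m(\ln\kappa+C_\eta)$$
whenever $N$ is large and $N/n$ is small. Choose $N=(1+\varepsilon)m\ln\kappa/F_0$. For $\kappa_0$ large and $\delta$ small, this is a contradiction. Hence $1-\rho_*\le tb$ for this $N$, which gives (12) because $\sigma\ge1$.

Point (B). Apply (A) with $\varepsilon=1$ and with $\kappa$ replaced by $\kappa'=\max(\kappa,\kappa_0)$. If $m\ln\kappa'>\delta n$, use $1-\rho_*\le1$ instead. In both cases $1-\rho_*\le C(m\ln\kappa'/n)^{2/d}$. It remains to divide by $a_{m+1}\ge c_1(m/n)^{2/d}$.

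Points (C) and (D). The upper bound in (C) follows from (A) and (2). For the lower bounds, fix $\varepsilon>0$. We truncate the measures $\mu$ and $\nu$, discretize them, and then form the groups.

*Truncation.* For large $R$, define $R'$ by $\mu([0,R'])=R^\sigma$, and put $\chi_R=\mu|_{[0,R']}-\nu|_{[0,R]}$. By Lemma 3(B), the $\mu$-mass between $R$ and $R'$ is $O(R^{-1/2})$, and $|R'-R|\le1$. The difference $\chi-\chi_R$ consists of this piece of $\mu$, with a sign, and of $\chi|_{(R,\infty)}$.

We bound the integral of $\big|\ln|1-x/\xi|\big|$ against each part, uniformly for $0\le x\le R$. The first part has density $O(R^{\sigma-1})$. Splitting the integral at $|\xi-x|=R^{-\sigma}$ shows that it contributes $O(R^{-1/2}\ln R)$. The second part contributes at most
$$C\int_R^\infty|\ln(1-R/\xi)|\,\xi^{-3/2}d\xi=O(R^{-1/2}).$$
We can therefore fix $R$, with $R^\sigma\ge2$ an integer, such that
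$$
\int\ln|1-x/\xi|\,d\chi_R(\xi)\le F_0+\varepsilon,\qquad0\le x\le R. \tag{14}
$$

*Discretization.* Let $L$ be a positive integer and $k=LR^\sigma$. For $1\le i<k$, let $\mu_i\in[t,R']$ be the least $\xi$ with $\mu([0,\xi])\ge i/L$. Call positive nodes $\alpha_1,\dots,\alpha_k$ *regular* if, for some $\theta\in[0,1]$,
$$
|L\alpha_j^\sigma-(j-1+\theta)|\le\tfrac14,\qquad j=1,\dots,k .
$$
Since $x^\sigma$ is Lipschitz on bounded intervals, regular nodes satisfy
$$
|\alpha_i-\alpha_j|\ge c_R|i-j|/L \tag{15}
$$
for some $c_R>0$. We claim that, for large $L$, all regular nodes satisfy $|w_j|\le e^{L(F_0+2\varepsilon)}$ for every $j$.

If not, take a sequence of counterexamples with $L\to\infty$ and $\alpha_j\to x\in[0,R]$. By (5),
$$
\frac{\ln|w_j|}{L}=\frac1L\sum_i\ln\Big|1-\frac{\alpha_j}{\mu_i}\Big|+\frac1L\sum_{i\ne j}\ln\alpha_i-\frac1L\sum_{i\ne j}\ln|\alpha_i-\alpha_j| .
$$
The measures $L^{-1}\sum_i\delta_{\mu_i}$ and $L^{-1}\sum_{i\neq j}\delta_{\alpha_i}$ have uniformly bounded supports and converge weakly to $\mu|_{[0,R']}$ and $\nu|_{[0,R]}$. Truncating the logarithm from below shows that the upper limits of the first two terms are at most the corresponding integrals.

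In the third term, (15) shows that the indices with $|\alpha_i-\alpha_j|<\eta$ contribute $O(\eta\ln(1/\eta))$ for small $\eta$, uniformly in $L$. So this term converges to the corresponding integral. By (14), $\limsup L^{-1}\ln|w_j|\le F_0+\varepsilon$. This contradiction proves the claim.

Now choose $L=\lfloor\ln\kappa/(F_0+3\varepsilon)\rfloor$. For large $\kappa$, all regular nodes satisfy
$$\sum_j|w_j|\le LR^\sigma e^{L(F_0+2\varepsilon)}\le\kappa/2,$$
and hence (6).

*The groups.* Put $b=c_0(mL/n)^{1/\sigma}$. For $r=1,\dots,m$, take the nodes $a_r,a_{r+m},\dots,a_{r+(k-1)m}$ and the zeros $b\mu_1,\dots,b\mu_{k-1}$. After division by $b$, the nodes are regular with $\theta=r/m$, provided that
$$
\Big|\frac nm\Big(\frac{a_\ell}{c_0}\Big)^\sigma-\frac\ell m\Big|\le\frac14,\qquad1\le\ell\le km. \tag{16}
$$
In case (D), the left-hand side is zero. In case (C), we fix $\kappa$ and let $n\to\infty$. Then (2) shows that the left-hand side tends to zero uniformly for $m/10\le\ell\le km$. For smaller $\ell$, both terms lie in $[0,1/10+o(1)]$ by monotonicity. So (16) holds for large $n$.

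If $mL/n$ is small, then $km\le n$ and $bR'\le1$. The unused eigenvalues are at least $a_{km}$, and $a_{km}\ge b$ by (16). Thus all zeros and all unused eigenvalues lie in $[tb,1]$, and
$$
1-\rho(T)\ge tb=c_0\big(t^\sigma Lm/n\big)^{1/\sigma}.
$$
Since $\varepsilon$ is arbitrary and $K_d=t^\sigma/F_0$, this proves (C) and (D). ∎

By (2), the right-hand side of (12) is essentially the gap of a spectral coarse space of dimension $K_d\,m\ln\kappa$. Each optimized coarse vector can thus replace about $K_d\ln\kappa$ eigenvectors. In two dimensions, a large gain $\Gamma$ requires an eigenvector condition number of $\exp((1+o(1))\Gamma/K_2)$ when $1\ll m\ll n$.

The examples concern only the asymptotic factor. The atom of $\mu$ at $t$ gives $T$ an eigenvalue of high multiplicity in each group, and we make no claim about the first iterations.

## 5 Coarse spaces for the Jacobi smoother

The model problem of [3] is $-\Delta u+c(\partial_xu+\partial_yu)=f$ on the unit square, with Dirichlet conditions and central differences of mesh size $h$. For the Jacobi method with damping $\omega$, the matrix $M$ is a multiple of the identity. If $0\le c<2/h$, the eigenvalues of $M^{-1}A$ are
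$$
\omega(1-\vartheta)+\omega\vartheta\Big(\sin^2\frac{i\pi h}2+\sin^2\frac{l\pi h}2\Big),\qquad\vartheta=\sqrt{1-c^2h^2/4},\quad1\le i,l<1/h .
$$
For fixed $c$ and $h\to0$, counting lattice points gives (2) with $d=2$ and $c_0=\pi\omega$. Also, $a_n\le1$ if $\omega\le1/2$.

The matrix is symmetrized by a diagonal similarity with condition number $\big(\frac{2+ch}{2-ch}\big)^{1/h-2}$, which tends to $e^c$. Hence, for $\omega\le1/2$ and $1\ll m\ll n$, no coarse space gains more than $1+O(c^{2/3})$ for small $c$, or more than $(K_2+o(1))c$ for large $c$. Our examples attain these orders with the same eigenvalues but different eigenvectors. We do not claim that the finite-difference matrix itself attains them.

For $\omega=1$, the spectrum of $G$ is symmetric about zero. This is the other situation studied in [3], where slow eigenvalues have opposite signs. In our asymptotic regime the negative ones can be removed at no additional cost.

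**Corollary 1 (Undamped smoother).** *Assume (1) and (2) with $d\ge2$, but replace $a_n\le1$ by $a_{n+1-j}=2-a_j$ for all $j$. Then Theorem 1(B) and Theorem 2(C) remain valid, with the same definition of $\Gamma$. The spectral coarse space now has gap $a_{\lfloor m/2\rfloor+1}\sim2^{-2/d}a_{m+1}$, so the gain over it is larger by the factor $2^{2/d}$.*

*Proof.* The upper bounds on $\Gamma$ did not use $a_n\le1$. For the lower bounds, fix $\kappa>1$ and take either construction. Its groups have bounded size. Within a group, the nodes and zeros are $O(a_m)$, and the nodes are separated by a fixed multiple of $a_m$, where $a_m\to0$. Let $b_*=O(a_m)$ be the gap guaranteed by the construction.

For each node $\alpha$, add to its group the node $2-\alpha$ and the zero $2-b_*$. By (5), the old weights are multiplied by $1+o(1)$. A new weight is the product of two factors. The first is the old function (7) evaluated at $2-\alpha$, and it is $O(a_m)$. The second comes from the new nodes and zeros, and it is $O(a_m)$ by the separation.

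Thus $\sum|w_j|$ changes by $o(1)$. Condition (6) held with a fixed margin in both constructions, so it still holds for large $n$. All zeros and all unused eigenvalues now lie in $[b_*,2-b_*]$, which gives $\rho(T)\le1-b_*$. The last assertion follows because the moduli $|\lambda_j|$ of the slow eigenvalues occur in pairs. ∎

For $d=2$ and $\kappa\to1$, Corollary 1 gives a factor of two. This is consistent with the row $c=0$, $\omega=1$ of [3, Table 1], where numerical optimization enlarges the gaps $0.05,\,0.10,\,0.20,\,0.26$ to $0.10,\,0.20,\,0.35,\,0.47$.

Finally, Theorem 2 does not extend to $d=1$. Let $a_j=(j/n)^2$ and $m=1$. For $2\le k\le n$, use the nodes $a_1,\dots,a_k$ and put all zeros at $a_k$. The numerators in (5) have modulus at most one, and the denominators can be computed exactly. This gives
$$
\sum_{j=1}^k|w_j|\le2\sum_{j=1}^k\binom{2k}{k+j}\Big/\binom{2k}{k}\le4^k\Big/\binom{2k}{k}\le2\sqrt k .
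$$
Lemma 2 therefore applies with $\kappa=4\sqrt k$, and
$$\Gamma(1,\kappa)\ge\frac{a_k}{a_2}=\frac{\kappa^4}{1024}.$$
For this one-dimensional spectrum, the gain grows at least polynomially in $\kappa$.
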